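# A short proof of consistency for the approximate factor model with S-vine copula structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Li (2025) estimate latent factors by principal components and then rotate them by maximizing a likelihood built from kernel entropy estimates and an S-vine copula. Their main theorem asserts that the rotation and copula estimators are consistent, and it states a rate for the rotated factors. We give a short, self-contained proof of the consistency assertion. One bound on empirical distribution functions, two integrations by parts and Wald's compactness argument replace their empirical process expansion, uniform kernel theory and Z-estimation theorem. The rate assertion is false as stated, and we give a counterexample. In its place we prove that the rotated factors are uniformly consistent, with an error of the same order as that of the estimated rotation, up to $O_P(T^{-1/2})$.

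*Keywords:* Consistency, Entropy estimation, Factor rotation, Principal components, Vine copula.

*JEL Classification:* C14, C32, C38.

## 1. Introduction

### 1.1. Background

Principal components recover the factors of a large panel only up to an invertible linear map. This is harmless for many purposes, but it matters when the factors are to be described by a copula, because linear maps change copulas. Han and Li (2025), henceforth HL, therefore estimate the map together with the parameters of a stationary vine (S-vine) copula.

Their main result, Theorem 3.3, makes two assertions. The first is that the rotation parameter $\hat\theta_H$ and the copula parameter $\hat\theta_C$ are consistent. The second concerns a panel of $N$ series and $T$ dates, with estimated rotation $\hat H$ and a moment exponent $\delta>2$. It states that

$$
\max_{t\le T}\|\hat H^\top\hat F_t-F_t\|=O_P\Big((\log T)^{1/2}\Big[\Big(\frac{\log N}{T}\Big)^{1/2}+\frac{T^{2/\delta}}{N^{1/2}}\Big]\Big).\tag{1.1}
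$$

This paper gives an elementary proof of the first assertion and disproves the second.

### 1.2. Literature review

S-vines and the asymptotic theory of their stepwise estimation are due to Nagler et al. (2022). The only earlier treatment we know of for rotated principal components is that of HL. It starts with an eigenvector perturbation argument. Four lemmas then develop a root-$T$ expansion of the projected empirical process, building on Kong et al. (2019) and on the functional limit theorem of Arcones and Yu (1994). The entropy terms are handled through the uniform kernel rates of Masry (1996) and an equicontinuity argument. A Z-estimation theorem of Nagler et al. (2022) combines these parts.

Kernel entropy estimators were studied by Joe (1989) and by Hall and Morton (1993), who stress that root-$T$ accuracy depends on the tails and the smoothness of the density. Hafner et al. (2025) use a kernel likelihood to estimate the rotation in independent component analysis.

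The devices used below are classical. Bounding a kernel estimator by integration by parts goes back to Nadaraya (1965) and Schuster (1969). The compactness argument, including the observation that only an upper bound has to be uniform, is that of Wald (1949). Mixing is reduced to independence as in Yu (1994). Applying matrix norms directly to the eigenvector equation follows Bai and Ng (2020). One counting step is a version of the covering argument of Devroye and Wagner (1980). The counterexample perturbs the circular law with uniform projections discussed by Perlman and Wellner (2011).

### 1.3. Contribution

The simplification rests on three observations.

First, no expansion of the empirical process is needed. A sandwich argument shows that the projected empirical distribution functions have uniform error $O_P(T^{-1/2}\log T)$. The bandwidth condition of HL says exactly that this order is negligible relative to the bandwidth.

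Second, this one bound controls the whole entropy estimator. One integration by parts deals with the density estimate, and another deals with the average of its logarithm. Neither step involves the serial dependence or the fact that the factors are estimated.

Third, the estimator can be treated as the maximizer that it is defined to be. The criterion is then never differentiated with respect to the rotation, and densities need a lower bound only at the true rotation.

A few of the conditions printed in HL require interpretation. Sections 2.3 and 3 state how we read them and how they give the conditions used here.

### 1.4. Organization of the Paper

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Appendices A and B contain the whole proof of consistency. Appendix C contains the counterexample.

We write $\|\cdot\|$ for the Euclidean or spectral norm. The symbol $\|\cdot\|_\infty$ denotes the largest absolute entry of a vector or the largest absolute row sum of a matrix. The letter $h$ always denotes a unit vector in $\mathbb R^K$, and $C$ is a constant that may change from line to line. Limits are taken as $T\to\infty$ with $N=N_T$, in outer probability if necessary.

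## 2. Model and Estimation Procedure

### 2.1. Model setting

The $T\times N$ data matrix is

$$X=F\Lambda^\top+\varepsilon .$$

The rows of $F$ and $\varepsilon$ are $F_t^\top$ and $\varepsilon_t^\top$. The factors $F_t\in\mathbb R^K$ are centred, and $K$ is fixed and known.

The factors are modelled by a Markovian S-vine of order $p$. Its edges fall into finitely many classes under time shifts, which we number $e=1,2,\dots$ tree by tree. Class $e$ spans $p_e+1\le p+1$ consecutive dates and has a pair-copula density with parameter $\theta_e$ in a compact set $\Theta_e$. Put $\theta_C=(\theta_e)_e\in\Theta_C=\prod_e\Theta_e$.

For $u\in(0,1)^{K(p_e+1)}$, let $\ell_e(\theta_C;u)$ be the logarithm of that density, evaluated at the two conditional distribution functions supplied by the earlier trees. It depends on $\theta_C$ only through $\theta_1,\dots,\theta_e$.

### 2.2. Estimation procedure

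Let $\hat F$ consist of the $K$ leading eigenvectors of $XX^\top/(NT)$, scaled so that $\hat F^\top\hat F=TI_K$. The rotation $H(\theta_H)$ has unit columns $h_1,\dots,h_K$ and is continuous on a compact set $\Theta_H$. Write $\theta=(\theta_H,\theta_C)\in\Theta=\Theta_H\times\Theta_C$.

The empirical distribution functions and the pseudo-observations are

$$
\hat G_h(x)=\frac1T\sum_{t=1}^T\mathbf 1(h^\top\hat F_t\le x),\qquad \hat U_{tj}(\theta_H)=\frac{T}{T+1}\hat G_{h_j}(h_j^\top\hat F_t).
$$

For a kernel $W$ and a bandwidth $b$, put $W_b=b^{-1}W(\cdot/b)$. The leave-one-out estimator of negative entropy is

$$
\hat I(h)=\frac1T\sum_{t=1}^T\log\hat g_{ht},\qquad \hat g_{ht}=\frac1{T-1}\sum_{s\ne t}W_b(h^\top\hat F_t-h^\top\hat F_s).
$$

In the *full-sample version*, $\hat g_{ht}$ is instead the average over all $s\le T$.

With $\hat U_t^e=(\hat U_t,\dots,\hat U_{t+p_e})$, the criterion is

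$$
\hat L(\theta)=\log|\det H(\theta_H)|+\sum_{j=1}^K\hat I(h_j)+\sum_e\hat L_e(\theta),\qquad
\hat L_e(\theta)=\frac1T\sum_{t=1}^{T-p_e}\ell_e\big(\theta_C;\hat U_t^e(\theta_H)\big),
$$

where $\log0=-\infty$.

### 2.3. Summary and further discussion

Call $\theta_C$ a *stepwise maximizer* of $(\hat L_e)$ at $\theta_H$ if each $\theta_e$ maximizes $\hat L_e$ with $\theta_H,\theta_1,\dots,\theta_{e-1}$ held fixed. The estimator is computed as follows.

**Step 1.** Extract $\hat F$.

**Step 2.** For each $\theta_H$, take a stepwise maximizer $\hat\theta_C(\theta_H)$. Let $\hat\theta_H$ maximize $\hat L(\theta_H,\hat\theta_C(\theta_H))$, exactly or to within $1/T$. Set $\hat\theta_C=\hat\theta_C(\hat\theta_H)$ and $\hat H=H(\hat\theta_H)$.

This is definition (2.6) of HL. They go on to rewrite it as a system of score equations. We do not use that system and make no claim about its roots. Ranks are piecewise constant in $\theta_H$, so the maximizer need not satisfy a first-order condition.

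## 3. Asymptotics

We begin with the conditions on the panel.

**Assumption 1.**

(i) The process $(F_t,\varepsilon_t)$ is stationary and $\beta$-mixing, with $\beta_l\le C\rho^l$ for some $\rho<1$.

(ii) $\|\Lambda^\top\Lambda/N-\Sigma_\Lambda\|=O(N^{-1/2})$. The matrices $\Sigma_\Lambda$ and $\Sigma_F=EF_tF_t^\top$ are positive definite, and $\Sigma_\Lambda^{1/2}\Sigma_F\Sigma_\Lambda^{1/2}$ has distinct eigenvalues $v_1>\dots>v_K$.

(iii) $E\varepsilon_{ti}=0$ and $E\varepsilon_{ti}^4\le C$. For some $\delta>2$ we have $N/T^{1+4/\delta}\to\infty$ and, for all $s,t$,

$$E\|\Lambda^\top\varepsilon_t\|^\delta\le CN^{\delta/2},\qquad E|\varepsilon_s^\top\varepsilon_t-E\varepsilon_s^\top\varepsilon_t|^\delta\le CN^{\delta/2}.$$

(iv) $F_t$ is bounded and has a density. The densities of the projections $h^\top F_t$ have a common upper bound.

Parts (i)–(iii) are contained in the hypotheses of HL's theorem. Their upper bound on $N$ is not needed.

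Part (iv) comes from their Assumption 1(vii), in which we take supports to be intervals. That assumption bounds the supports and the derivatives of the projected densities. Since the variances are bounded below, it also bounds the densities. The joint density is the product of the vine density and the margins. HL use the common bound in their Lemma B.2 and the joint density in their Lemma B.5.

Write $\Sigma_\Lambda^{1/2}\Sigma_F\Sigma_\Lambda^{1/2}=QVQ^\top$ with $Q$ orthogonal and $V=\operatorname{diag}(v_1,\dots,v_K)$. Define

$$R_0=V^{-1/2}Q^\top\Sigma_\Lambda^{1/2},\qquad Y_t=R_0F_t,\qquad Y=FR_0^\top .$$

Then $EY_tY_t^\top=I_K$ and $R_0^\top VR_0=\Sigma_\Lambda$. A deterministic limit $R_0$ presupposes that the signs of the eigenvectors are aligned with it, so we take $\sum_t\hat F_{tk}Y_{tk}\ge0$ for each $k$.

Let $G_h$ and $g_h$ be the distribution function and the density of $h^\top Y_t$. Fix constants $B$ and $M$ such that $\|Y_t\|\le B$ and $g_h\le M$ for all $h$.

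**Proposition 3.1.** *Under Assumption 1,*

$$\eta_T:=\max_{t\le T}\|\hat F_t-Y_t\|=O_P(T^{-1/2}).$$

**Theorem 3.2.** *Under Assumption 1,*

$$D_T:=\sup_h\sup_x|\hat G_h(x)-G_h(x)|=O_P(T^{-1/2}\log T).$$

**Remark 1.** Theorem 3.2 gives (3.6) of HL with a rate. They derive (3.6) from their expansion (3.5), which says that $\hat G_h-\tilde G_h+g_h\bar z=o_P(T^{-1/2})$ uniformly. Here $\tilde G_h$ is the empirical distribution function of the $h^\top Y_t$, and $\bar z$ is the mean of the $h^\top(\hat F_t-Y_t)$.

That expansion fails in general. Take $K=1$, unit loadings, $\varepsilon=0$, and independent $F_t$ uniform on $[-\sqrt3,\sqrt3]$. Then $\hat F_t=F_t/s$ with $s^2=T^{-1}\sum F_t^2$, so $\bar z=O_P(T^{-1})$. After integration by parts, the expansion would give $1-s^2=\int x^2\,d(\hat G-\tilde G)=o_P(T^{-1/2})$. This contradicts the central limit theorem.

We turn to the likelihood. Put $I(h)=\int g_h\log g_h$ and $U_{tj}(\theta_H)=G_{h_j}(h_j^\top Y_t)$. The population criterion is

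$$
L(\theta)=\log|\det H(\theta_H)|+\sum_jI(h_j)+\sum_eL_e(\theta),\qquad L_e(\theta)=E\,\ell_e\big(\theta_C;U_1^e(\theta_H)\big).
$$

**Assumption 2.** The kernel $W$ is a continuously differentiable symmetric density vanishing outside $[-1,1]$. Moreover $b\to0$ and $Tb^2/\log^2T\to\infty$.

**Assumption 3.**

(i) $L$ has a unique maximizer $\theta^*=(\theta_H^*,\theta_C^*)$, and $H^*=H(\theta_H^*)$ is invertible.

(ii) The only stepwise maximizer of $(L_e)$ at $\theta_H^*$ is $\theta_C^*$.

(iii) Each $\ell_e$ is continuous. For each $\theta_H$ there is $r>0$ such that, with $u$ ranging in the open cube,

$$E\sup_{\theta_C}\ \sup_{\|u-U_1^e(\theta_H)\|<r}|\ell_e(\theta_C;u)|<\infty .$$

(iv) For each column $h$ of $H^*$, the support of $g_h$ is an interval on which $g_h\ge c>0$.

Assumption 2 is that of HL with one derivative fewer. Part (i) of Assumption 3 is the identification condition in their Section 2.2. There the maximum is also placed at the true factors, which means $H^{*\top}R_0=I_K$.

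Part (ii) then holds automatically if the pair-copula families are correctly specified. Suppose that a stepwise maximizer at $\theta_H^*$ reproduces the true pair copulas before class $e$. The two conditional distribution functions entering $\ell_e$ then have the true $e$-th pair copula as their joint law. By the Kullback–Leibler inequality, step $e$ reproduces this copula too. By induction the maximizer attains $L(\theta^*)$, so it equals $\theta_C^*$ by (i). For misspecified families, (ii) states explicitly that the pseudo-true value is the target of the stepwise rule, which HL leave implicit.

Part (iii) replaces their conditions on the scores, which we read as conditions on the derivatives of $\ell_e$ in $(\theta_C,u)$. The rotation score is a linear combination of the $\partial\ell_e/\partial u_k$. Their Assumption 3(ii) thus imposes the bound in (iii) on the second derivatives of $\ell_e$ in $u$. This implies (iii) with radius $r/2$. To see this, cut the cube into finitely many boxes of diameter less than $r/2$. On the $r/2$-enlargement of each box of positive probability the second derivatives are bounded, and hence so is $\ell_e$.

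Part (iv) concerns the condition printed in their Assumption 1(vii) as $\sup_h\sup_xg\ge c$. Every density satisfies this for some $c$. The proof of their Lemma B.5 uses the condition with infima, and we read it in that way. A lower bound is relevant because a single observation with no neighbour within distance $b$ makes the leave-one-out criterion $-\infty$. We need the bound in only $K$ directions, and the full-sample version can do without it.

**Theorem 3.3.** *Under Assumptions 1–3,*

$$\hat\theta_H\to_P\theta_H^*,\qquad\hat\theta_C\to_P\theta_C^*.$$

*If $H^{*\top}R_0=I_K$, then*

$$
\|\hat H-H^*\|-O_P(T^{-1/2})\le\max_{t\le T}\|\hat H^\top\hat F_t-F_t\|\le B\|\hat H-H^*\|+O_P(T^{-1/2}),\tag{3.1}
$$

*and in particular the rotated factors are uniformly consistent. For the full-sample version with $W(0)>0$, these conclusions hold without Assumption 3(iv).*

By (3.1), the rate (1.1) holds if and only if $\hat H$ converges at that rate. The proof in HL gives no rate for $\hat H$, and their assumptions do not imply this one.

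**Proposition 3.4.** *There is a model with $K=2$, $N=T^3$, $\delta=4$, $b=T^{-1/12}$ and $H^*=R_0=I_2$ that satisfies both Assumptions 1–3 and the assumptions of HL, read as above, and in which*

$$P\Big(\max_{t\le T}\|\hat H^\top\hat F_t-F_t\|\ge\tfrac13T^{-1/5}\Big)\to1 .$$

*In this model all projected densities are bounded below on their supports. The point $\theta^*$ is interior and is the only stationary point of $L$, and the Hessian there is negative definite.*

For this model, (1.1) would give $O_P(T^{-1/2}\log T)$. The fitted copula family in the example is a working family, as the quasi-likelihood and the pseudo-true values of HL allow.

## 4. Conclusion

Consistency of the rotation and copula estimators follows from a uniform bound on the projected empirical distribution functions and an elementary comparison of likelihood values. The rotated factors inherit the accuracy of the estimated rotation, and smoothing bias can make that accuracy much worse than (1.1). We have not determined which further conditions on the densities, the copula and the bandwidth would restore a nearly parametric rate.

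## Appendix A. Proofs of the main results

Besides the ergodic theorem, which applies to stationary mixing sequences, we use four standard facts.

- **Weyl's inequality.** Corresponding ordered eigenvalues of symmetric matrices $A_1,A_2$ differ by at most $\|A_1-A_2\|$.
- **Covariance inequality** (Davydov, 1968). If $Z_1,Z_2$ are functions of the process at dates $l$ apart, then $|\operatorname{Cov}(Z_1,Z_2)|\le C\beta_l^{1/2}(EZ_1^4\,EZ_2^4)^{1/4}$.
- **Decoupling** (see Yu, 1994). The law of $n$ observations spaced $l$ apart is within $n\beta_l$, in total variation, of the product of its margins. This follows by induction from the definition of $\beta_l$.
- **DKW inequality** (Massart, 1990). The empirical distribution function of $n$ i.i.d. variables has uniform error greater than $x$ with probability at most $2e^{-2nx^2}$.

**Proof of Proposition 3.1.** Write $XX^\top/(NT)=YVY^\top/T+\Delta$, where

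$$
T\Delta_{st}=F_s^\top\Big(\frac{\Lambda^\top\Lambda}N-\Sigma_\Lambda\Big)F_t+\frac{F_s^\top\Lambda^\top\varepsilon_t+F_t^\top\Lambda^\top\varepsilon_s}N+\frac{\varepsilon_s^\top\varepsilon_t-E\varepsilon_s^\top\varepsilon_t}N+\frac{E\varepsilon_s^\top\varepsilon_t}N .
$$

By Assumption 1, Markov's inequality and a union bound, the first three terms are $O_P(T^{2/\delta}N^{-1/2})$ uniformly in $s,t$. The last is $O(\rho^{|s-t|/2})$ by the covariance inequality. As $\Delta$ is symmetric,

$$\|\Delta\|\le\|\Delta\|_\infty=O_P(T^{2/\delta}N^{-1/2}+T^{-1})=o_P(T^{-1/2}).$$

The covariance inequality also gives $Y^\top Y/T=I_K+O_P(T^{-1/2})$.

Let $f$ be the $k$-th column of $\hat F$ and $\hat v$ its eigenvalue. The nonzero eigenvalues of $YVY^\top/T$ are those of $V^{1/2}(Y^\top Y/T)V^{1/2}$, so $\hat v\to_Pv_k>0$ by Weyl's inequality. The eigenvector equation reads

$$f=Yz+\Delta f/\hat v,\qquad z:=VY^\top f/(T\hat v)=O_P(1).$$

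Thus $\|f\|_\infty\le O_P(1)+o_P(1)\|f\|_\infty$. It follows that $\|f\|_\infty=O_P(1)$, and then that $\|f-Yz\|_\infty=o_P(T^{-1/2})$.

Substituting this into the definition of $z$ and into $\|f\|^2=T$ gives

$$\hat vz=Vz+O_P(T^{-1/2}),\qquad\|z\|^2=1+O_P(T^{-1/2}).$$

The eigenvalues are distinct, so the first relation gives $z_i=O_P(T^{-1/2})$ for $i\ne k$. The sign convention says that $z_k\ge0$, so the second gives $z_k=1+O_P(T^{-1/2})$. Since $\|Y_t\|\le B$, the result follows. $\square$

**Proof of Theorem 3.2.** From $|h^\top Y_t-h'^\top Y_t|\le B\|h-h'\|$ and $g_h\le M$ we obtain

$$|G_h(x)-G_{h'}(x')|\le M\big(|x-x'|+B\|h-h'\|\big).\tag{A.1}$$

Let $\mathcal N$ be a $1/T$-net of the unit sphere with $O(T^K)$ points. Split the dates into residue classes modulo $l=\lceil A\log T\rceil$. For large $T$, each class has at least $T/(2l)$ members.

Put $x_T=AT^{-1/2}\log T$. Consider the event that, for some class and some $h'\in\mathcal N$, the empirical distribution function of $h'^\top Y_t$ over that class has uniform error greater than $x_T$. By decoupling and the DKW inequality, its probability is at most

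$$T\beta_l+2l|\mathcal N|\exp(-Tx_T^2/l).$$

This tends to zero for a large enough constant $A$. Averaging over classes, the empirical distribution functions $\tilde G_{h'}$ of $h'^\top Y_1,\dots,h'^\top Y_T$ have error at most $x_T$ for all $h'\in\mathcal N$, with probability tending to one.

Given $h$, choose $h'\in\mathcal N$ within $1/T$ of it. Then $|h^\top\hat F_t-h'^\top Y_t|\le r:=\eta_T+B/T$ for all $t$, so

$$\tilde G_{h'}(x-r)\le\hat G_h(x)\le\tilde G_{h'}(x+r).$$

By (A.1), $D_T\le x_T+M(\eta_T+2B/T)$ with probability tending to one. $\square$

**Proof of Theorem 3.3.** Lemmas B.1 and B.2 below show that $L:\Theta\to[-\infty,\infty)$ is continuous and that

$$
\hat L(\theta)\le L(\theta)+o_P(1),\qquad\hat L(\theta_H^*,\theta_C)=L(\theta_H^*,\theta_C)+o_P(1),\tag{A.2}
$$

uniformly in $\theta$ and $\theta_C$, respectively.

We first show that $\bar\theta_C:=\hat\theta_C(\theta_H^*)$ is consistent. Put

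$$
S(\theta_C)=\sum_e\Big[\max_{\vartheta\in\Theta_e}L_e(\theta_H^*,\theta_1,\dots,\theta_{e-1},\vartheta)-L_e(\theta_H^*,\theta_1,\dots,\theta_e)\Big].
$$

This function is continuous and nonnegative. By Assumption 3(ii), it vanishes only at $\theta_C^*$. Its sample analogue vanishes at $\bar\theta_C$ and converges to $S$ uniformly, by Lemma B.2. Hence $S(\bar\theta_C)\to_P0$, and compactness gives $\bar\theta_C\to_P\theta_C^*$.

Now (A.2) and the definition of $\hat\theta$ yield

$$
L(\hat\theta)\ge\hat L(\hat\theta)-o_P(1)\ge\hat L(\theta_H^*,\bar\theta_C)-o_P(1)=L(\theta^*)-o_P(1).
$$

By compactness and Assumption 3(i), the supremum of $L$ outside any neighbourhood of $\theta^*$ is less than $L(\theta^*)$. Therefore $\hat\theta\to_P\theta^*$.

Finally, if $H^{*\top}R_0=I_K$, then

$$\hat H^\top\hat F_t-F_t=(\hat H-H^*)^\top\hat F_t+H^{*\top}(\hat F_t-Y_t).$$

The last term is $O_P(T^{-1/2})$ uniformly in $t$. The first has norm at most $(B+\eta_T)\|\hat H-H^*\|$. Its mean square over $t$ is at least $\|\hat H-H^*\|^2$, because $\hat F^\top\hat F=TI_K$. This proves (3.1). $\square$

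## Appendix B. Technical lemmas

**Lemma B.1.** *Under Assumptions 1 and 2, $I$ is continuous and $\hat I(h)\le I(h)+o_P(1)$ uniformly in $h$. Moreover, $\hat I(h)\to_PI(h)$ in each of the following cases:*

*(a) the support of $g_h$ is an interval on which $g_h\ge c>0$;*

*(b) the full-sample version is used and $W(0)>0$.*

**Proof.** For continuously differentiable $\varphi$ with integrable derivative, integration by parts gives

$$\Big|\int\varphi\,d(\hat G_h-G_h)\Big|\le D_T\int|\varphi'|.\tag{B.1}$$

Put $w=\int|W'|$ and $\bar g_h=W_b*g_h$. Then $\int|\bar g_h'|\le w/b$ and $|\bar g_h'|\le Mw/b$.

Apply (B.1) to $\varphi=W_b(x-\cdot)$. Leaving out one observation changes a kernel average by at most $\sup W/((T-1)b)$. For both versions, and for all $h$ and $t$, we therefore have

$$
|\hat g_{ht}-\bar g_h(h^\top\hat F_t)|\le\kappa_T:=\frac1b\Big(wD_T+\frac{\sup W}{T-1}\Big)=O_P\Big(\frac{\log T}{b\sqrt T}\Big)=o_P(1).\tag{B.2}
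$$

For $a>0$, define

$$\hat I_a(h)=\frac1T\sum_t\log(a+\hat g_{ht}),\qquad I_{a,b}(h)=\int g_h\log(a+\bar g_h).$$

The function $\log(a+\cdot)$ is $1/a$-Lipschitz on $[0,\infty)$. Using (B.2), and then (B.1) with $\varphi=\log(a+\bar g_h)$, we get

$$|\hat I_a(h)-I_{a,b}(h)|\le2\kappa_T/a.\tag{B.3}$$

Let $f_Y$ be the density of $Y_t$, and put $\omega(b)=\sup_{\|v\|\le b}\int|f_Y(\cdot+v)-f_Y|$. Translation is continuous in $L^1$, so $\omega(b)\to0$. Projection does not increase $L^1$ distances, so $\int|\bar g_h-g_h|\le\omega(b)$. Hence

$$
|I_{a,b}(h)-I(h)|\le\frac Ma\int|\bar g_h-g_h|+\int_{\{g_h>0\}}g_h\log\Big(1+\frac a{g_h}\Big)\le\frac{M\omega(b)}a+2Ba.\tag{B.4}
$$

Each $I_{a,b}$ is continuous in $h$. This follows by bounded convergence from $I_{a,b}(h)=E\log(a+\bar g_h(h^\top Y_1))$ and $\bar g_h(x)=EW_b(x-h^\top Y_1)$. By (B.4), $I$ is a uniform limit of such functions, so it is continuous.

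By (B.3) and (B.4), $\sup_h|\hat I_a(h)-I(h)|\le2Ba+o_P(1)$ for every fixed $a>0$. Since

$$0\le\hat I_a(h)-\hat I(h)\le\frac aT\sum_t\frac1{\hat g_{ht}},\tag{B.5}$$

the uniform upper bound follows. To prove convergence at a given $h$, it remains to show that $T^{-1}\sum_t1/\hat g_{ht}=O_P(1)$.

In case (a), symmetry of $W$ gives $\bar g_h\ge c/2$ on the support once $b$ is small. Each $h^\top\hat F_t$ lies within $\eta_T$ of the support, so

$$\min_t\hat g_{ht}\ge c/2-Mw\eta_T/b-\kappa_T=c/2-o_P(1).\tag{B.6}$$

In case (b), choose $r,w_0>0$ with $W\ge w_0$ on $[-r,r]$, and cut the line into cells of length $rb$. If a cell contains $n\ge1$ of the points $h^\top\hat F_t$, then $\hat g_{ht}\ge nw_0/(Tb)$ at each of them. That cell contributes at most $b/w_0$ to $T^{-1}\sum_t1/\hat g_{ht}$. At most $2+2(B+\eta_T)/(rb)$ cells are occupied, so the total is $O_P(1)$. $\square$

**Lemma B.2.** *Under Assumptions 1 and 3(iii), each $L_e$ is continuous and $\sup_\theta|\hat L_e(\theta)-L_e(\theta)|\to_P0$.*

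**Proof.** Fix $\theta'\in\Theta$, and let $h_j'$ be the columns of $H(\theta_H')$. By (A.1), for all $t$, $j$ and $\theta_H$,

$$|\hat U_{tj}(\theta_H)-U_{tj}(\theta_H')|\le T^{-1}+D_T+M\eta_T+2MB\|h_j-h_j'\|.\tag{B.7}$$

The last term alone bounds $|U_{tj}(\theta_H)-U_{tj}(\theta_H')|$.

Let $m_t(r)$ be the supremum of

$$\big|\ell_e(\theta_C;u)-\ell_e\big(\theta_C';U_t^e(\theta_H')\big)\big|$$

over $\|\theta_C-\theta_C'\|<r$ and $\|u-U_t^e(\theta_H')\|<r$. By continuity and dominated convergence, $Em_1(r)\to0$ as $r\to0$. Given $\tau>0$, choose $r$ with $Em_1(r)\le\tau$.

On a small enough neighbourhood of $\theta'$ we have $|L_e(\theta)-L_e(\theta')|\le\tau$, which proves continuity. By (B.7), with probability tending to one, every $\theta$ in such a neighbourhood also satisfies

$$
\Big|\hat L_e(\theta)-\frac1T\sum_t\ell_e\big(\theta_C';U_t^e(\theta_H')\big)\Big|\le\frac1T\sum_tm_t(r).
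$$

By the ergodic theorem, the two averages converge to $L_e(\theta')$ and $Em_1(r)$. Thus $|\hat L_e-L_e|\le2\tau+o_P(1)$ uniformly on the neighbourhood. Finitely many such neighbourhoods cover $\Theta$, and $\tau$ is arbitrary. $\square$

## Appendix C. A counterexample to the rate

Kernel smoothing lowers the estimated log-density near the ends of its support. We construct a law for which this loss varies with the direction of projection and so displaces the maximizer.

**Proof of Proposition 3.4.**

*The factors.* Let $P_n$ be the Legendre polynomials, so that $|P_n|\le1$ on $[-1,1]$ and $P_n(1)=1$. Put

$$m_n=\int_{-1}^1P_n\log(1+P_4/2),\qquad\mu=m_8/m_4 .$$

For $|s|\le1/2$ we have $s\log(1+s)\ge2s^2/3$ and $|\log(1+s)-s|\le s^2$. Together with orthogonality, these give $m_4\ge\frac13\int P_4^2$ and $|m_8|\le\frac14\int P_4^2$. Hence $m_4>0$ and $|\mu|\le3/4$.

Fix a small $\tau\in(0,1/2)$. Let $\xi$ be a random point of the unit sphere in $\mathbb R^3$ whose density relative to the uniform law is

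$$1+\tfrac12\operatorname{Re}\zeta^4+\tau\operatorname{Im}\big(\zeta^8/8-\mu\zeta^4/4\big),\qquad\zeta=\xi_1+\mathrm i\xi_2 .$$

Let the $F_t$ be independent copies of $\sqrt3(\xi_1,\xi_2)^\top$. They are bounded, have a density, and are symmetric about the origin.

Every projection of the uniform law on the sphere is uniform on $[-1,1]$. The Funk–Hecke formula (Müller, 1966) says that a spherical harmonic $\mathcal Y$ of degree $n$ has mean $P_n(x)\mathcal Y(v)$ over the circle $\{\xi:v^\top\xi=x\}$, for any unit vector $v$. The real and imaginary parts of $\zeta^n$ are such harmonics. With $h(\alpha)=(\cos\alpha,\sin\alpha)^\top$, the variable $h(\alpha)^\top F_t/\sqrt3$ therefore has density

$$
q_\alpha(x)=\frac12\Big[1+\frac{\cos4\alpha}2P_4(x)+\tau\Big(\frac{\sin8\alpha}8P_8(x)-\mu\frac{\sin4\alpha}4P_4(x)\Big)\Big],\qquad|x|\le1 .
$$

On $[-1,1]$ these are even polynomials with $q_\alpha\ge1/8$ and $q_{\alpha+\pi/2}=q_\alpha$. Their variance is $1/3$, so $\Sigma_F=I_2$.

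Let the loadings alternate between $(2,0)^\top$ and $(0,\sqrt2)^\top$. Let the errors be i.i.d. standard normal and independent of the factors. With $N=T^3$ and $\delta=4$, Assumption 1 holds in both our form and that of HL. Moreover $\Sigma_\Lambda=\operatorname{diag}(2,1)$ and $R_0=I_2$.

*The population criterion.* Put $J(\alpha)=\int q_\alpha\log q_\alpha$. Differentiation gives

$$J'(0)=\frac\tau2(m_8-\mu m_4)=0,\qquad J''(0)=-4m_4+O(\tau^2).$$

Choose $\tau$, and then $\alpha_0\in(0,\pi/4)$, so small that $J''<0$ on $[-\alpha_0,\alpha_0]$. For $\theta_H=(\alpha_1,\alpha_2)\in[-\alpha_0,\alpha_0]^2$, let $H$ have columns $h(\alpha_1)$ and $h(\alpha_2+\pi/2)$.

Fix the serial pair copulas at independence. For the cross-sectional edge, fit the copula density

$$1+\gamma\psi(u),\qquad\psi(u)=\cos(\pi u_1)\cos(2\pi u_2),\qquad|\gamma|\le1/2 .$$

Its logarithm has bounded derivatives of every order, so the regularity conditions on the copula hold.

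The reflection $F_t\mapsto-F_t$ preserves the law of the factors and changes the sign of $\psi(U_t(\theta_H))$. Hence $E\psi(U_t(\theta_H))=0$ and

$$
L=\log\cos(\alpha_1-\alpha_2)+J(\alpha_1)+J(\alpha_2)-\log3+\tfrac12E\log\big(1-\gamma^2\psi(U_1(\theta_H))^2\big).
$$

The derivative in $\gamma$ has the sign of $-\gamma$. At $\gamma=0$, the function is strictly concave in $\theta_H$ and is stationary at the origin. Thus $\theta^*=0$ is the only maximizer and the only stationary point, and the Hessian there is negative definite. Since only one pair copula is fitted, Assumption 3(ii) also holds.

*The smoothing bias.* Take any twice continuously differentiable kernel as in Assumption 2. Let $b=T^{-1/12}$ and $d=b/\sqrt3$, and put $J_d(\alpha)=\int q_\alpha\log(W_d*q_\alpha)$. On $[-1,1]$, define $r_\alpha$ by

$$W_d*q_\alpha=w_d\,(q_\alpha+r_\alpha),\qquad w_d=W_d*\mathbf 1_{[-1,1]}\in[1/2,1].$$

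By Taylor's formula and the symmetry of $W$, the function $r_\alpha$ and its first two $\alpha$-derivatives are $O(d^2)$ for $|x|\le1-d$ and $O(d)$ elsewhere. Also $w_d=1$ for $|x|\le1-d$, while $w_d(\pm(1-ds))=\int_{-1}^sW$ for $0\le s\le1$. Consequently

$$
J_d(\alpha)=J(\alpha)+\int q_\alpha\log w_d+\int q_\alpha\log\Big(1+\frac{r_\alpha}{q_\alpha}\Big)=J(\alpha)-c_W\,d\,q_\alpha(1)+O(d^2),
$$

where $c_W=-2\int_0^1\log\big(\int_{-1}^sW\big)\,ds>0$. The first two $\alpha$-derivatives of the remainder are also $O(d^2)$.

It follows that $J_d'(0)=-\frac12c_W\tau(1-\mu)d+O(d^2)$ and $|J_d''|\le C$. Hence there are constants $s_0,c_0>0$ such that, for large $T$,

$$J_d(-s_0d)\ge J_d(0)+c_0T^{-1/6}.\tag{C.1}$$

*The sample criterion.* In this model (B.6) holds for all $h$ simultaneously. Thus $\hat I_a-\hat I=O_P(a)$ by (B.5), and similarly $I_{a,b}-I_{0,b}=O(a)$, both uniformly in $h$. We have $\kappa_T=O_P(T^{-5/12}\log T)$. Taking $a=T^{-1/5}$ in (B.3) gives

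$$\sup_\alpha\big|\hat I(h(\alpha))-J_d(\alpha)+\log\sqrt3\big|=O_P(T^{-1/5}).$$

The profiled copula term is nonnegative, because $\gamma=0$ is allowed. By $\log(1+x)\le x$, (B.7) and the central limit theorem, it is at most

$$\Big|\frac1T\sum_t\psi(\hat U_t(\theta_H))\Big|\le C\|\theta_H\|+O_P(T^{-1/2}\log T),$$

uniformly in $\theta_H$.

On the set $\|\theta_H\|\le T^{-1/5}$, the profile criterion is therefore at most

$$2J_d(0)-\log3+O_P(T^{-1/5}).$$

At $\alpha_1=\alpha_2=-s_0d$, by (C.1), it is at least

$$2J_d(0)-\log3+2c_0T^{-1/6}-O_P(T^{-1/5}).$$

Hence $\|\hat\theta_H\|>T^{-1/5}$ with probability tending to one. Since $\|\hat H-I_2\|\ge\|\hat\theta_H\|/2$, the lower bound in (3.1) completes the proof. $\square$
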